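\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[sort]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short proof of the exact block update for the group lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a group lasso regression, the best coefficients for one group, given all
the others, can be found by solving a single scalar equation. We give a short
proof of this theorem of Puig, Wiesel and Hero and of Foygel and Drton,
including uniqueness of the root and of the minimizer for designs of any rank.
The proof rests on two facts: a continuous coercive function has a minimizer,
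and a gradient vanishes at a minimizer. It uses no convexity, subgradients,
duality or singular value decomposition, and it does not examine the scalar
equation at infinity. With one further identity, the argument also gives the
signed version of the theorem for the sparse group lasso, whose original
statement needs a correction.
\end{abstract}

\maketitle

\section{Introduction}

Let $y\in\R^n$ be a response vector, and let the columns of a design matrix $X$
be divided into groups $X_1,\dots,X_K$. For a penalty level $\lambda>0$, the
group lasso of \citet{YL} estimates the regression coefficients by minimizing
\[
L(\beta)=\tfrac12\|y-X\beta\|_2^2+\lambda\sum_{k=1}^K\|\beta_k\|_2 .
\]
Block coordinate descent does this one group at a time. With $A=X_k$ and
$b=y-\sum_{l\neq k}X_l\beta_l$, the step for group $k$ minimizes
\begin{equation}\label{eqn:Q}
Q(\alpha)=\tfrac12\|b-A\alpha\|_2^2+\lambda\|\alpha\|_2 .
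\end{equation}

The main theorem of \citet[Theorem~2]{FD} says that $Q$ has exactly one
minimizer, which is either zero or an explicit function of the unique root of a
scalar equation $f(r)=1$. Their Single Line Search (SLS) algorithm applies this
theorem to each group in turn. As they acknowledge, the result had been
obtained earlier by \citet{PWH}.

The purpose of this note is to prove the theorem more simply, at full strength.
Two features of $Q$ account for most of the work in earlier proofs: it is not
differentiable at zero, and it is not strictly convex when $A$ has dependent
columns. We deal with both through one observation. A nonzero minimizer must
have $A\alpha\neq0$, since otherwise it would pay a penalty without changing
the fit. This forces $f$ to be strictly decreasing, which gives uniqueness of
the root, uniqueness of the minimizer, and the zero case together.

Section~\ref{section:Prior} reviews the earlier proofs.
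Section~\ref{section:SLS} states the theorem and compares the arguments, and
Section~\ref{section:SSLS} treats the sparse group lasso.
Section~\ref{section:Discussion} gives two examples that explain our changes to
the sparse statement. Complete proofs, which rely on none of the cited papers,
are in the Appendix (Section~\ref{section:Appendix}).

\section{Prior work}\label{section:Prior}

Some earlier treatments work directly with optimality conditions, while others
pass through an auxiliary optimization problem.

\subsection{Optimality conditions}

\citet{FHT} derive the test for a zero block from the subgradient equations.
They note that a nonzero minimizer satisfies
\begin{equation}\label{eqn:ridge}
\Bigl(A^TA+\frac{\lambda}{\|\alpha\|_2}I\Bigr)\alpha=A^Tb ,
\end{equation}
and that this leads to a scalar equation for $\|\alpha\|_2$; see also
\citet[Exercise~4.7]{HTW}. We use the same calculation. By itself it gives only
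a necessary condition, and leaves open whether the root and the minimizer are
unique.

The shortest earlier proof of the whole theorem that we know is that of
\citet{FD}. They quote the subgradient conditions from \citet{FHT}. They then
use a singular value decomposition of $A$ to show that $f$ tends to zero at
infinity, obtain a root by the intermediate value theorem, and check that the
resulting vector satisfies~\eqref{eqn:ridge}, which suffices by convexity.
Uniqueness of the minimizer is a separate step. Their appendix attributes it to
strict convexity, which fails if $Az=0$ for some $z\ne0$, because $Q$ is then
affine on the ray through $z$. In that case one can use their Theorem~1 on the
directions of minimizers, together with uniqueness of the optimal penalty
value.

\citet{YH} also allow any rank. They prove a theorem on the existence and form
of the minimizer, whose hypothesis is checked by a singular value
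decomposition. They then locate the root through a separate study of the
monotonicity and end values of $f$.

\subsection{Auxiliary problems}

\citet{PWH} and \citet{PWFH} use duality to reduce the minimization to a convex
problem in one variable. \citet{QSG} solve it by way of a trust-region
subproblem. \citet{YJ} treat the more general problem in which a convex,
positively homogeneous penalty is added to $Q$. They introduce a family of
strongly convex problems and establish continuity, monotonicity and end values
of the resulting scalar function, using the Yosida approximation or a direct
convexity argument. They prove uniqueness of the minimizer first and deduce
uniqueness of the root from it; we go in the opposite direction.

\subsection{Ideas used here}

It is classical to solve an extremal problem by showing that a solution exists
and that only one point meets the necessary conditions; see \citet{BT}.
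\citet{FD} themselves exhibit a root as the norm of a minimizer when they treat
the sparse group lasso. A version of the remark that a nonzero minimizer cannot
lie in the kernel of the design occurs in the convexity-based uniqueness proof
of \citet[Proposition~1]{JAB}. Our contribution is to apply that remark to $f$,
and to show that the remaining machinery can then be dropped.

\section{The SLS update for the group lasso}\label{section:SLS}

Fix any $b\in\R^n$, $A\in\R^{n\times q}$ and $\lambda>0$. Write $A^TA=U^TDU$,
with $U$ orthogonal and $D=\diag\{d_1,\dots,d_q\}$, so that every $d_j\geq0$.
Put $v=UA^Tb$ and
\begin{equation}\label{eqn:f}
f(r)=\sum_{j=1}^q\frac{v_j^2}{(d_jr+\lambda)^2}\quad(r\geq0),
\qquad
\alpha(r)=U^T(D+r^{-1}\lambda I)^{-1}v\quad(r>0).
\end{equation}
The following is Theorem~2 of \citet{FD}.

\begin{theorem}\label{thm:GL}
Let $Q:\R^q\to\R$ be given by~\eqref{eqn:Q}.
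\begin{itemize}
\item[i.] When $\|v\|_2\leq\lambda$, the set of minimizers of $Q$ is $\{0\}$.
\item[ii.] When $\|v\|_2>\lambda$, the equation $f(r)=1$ has exactly one
solution $r\geq0$. This solution is positive, and the set of minimizers of $Q$
is $\{\alpha(r)\}$.
\end{itemize}
\end{theorem}

The proof starts from a minimizer instead of from a root.
Table~\ref{table:compare} shows what this saves. The calculation
linking~\eqref{eqn:ridge} to $f$ is common to both proofs. Beyond it, we use
three facts, each proved in a line: a minimizer exists, a nonzero minimizer has
$A\alpha\ne0$, and $Q$ decreases from zero in the direction $A^Tb$ when
$\|v\|_2>\lambda$. Neither a singular $A^TA$ nor the boundary case
$\|v\|_2=\lambda$ needs separate treatment.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{3.7cm}p{5.8cm}p{4.5cm}}
\hline
Claim & \citet{FD} & This note\\
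\hline
Test for a zero block & Subdifferential of $Q$ at zero
 & $f(0)>f(r)$; a step along $A^Tb$\\
A root exists & Singular value decomposition, limit at infinity,
 intermediate value theorem & It is the norm of a minimizer\\
$f$ is strictly decreasing & Implicit in the same decomposition
 & $A\alpha\neq0$\\
$\alpha(r)$ is a minimizer & Convexity and the subgradient equation
 & No further argument\\
The minimizer is unique & A separate convexity argument
 & No further argument\\
\hline
\end{tabular}
\medskip
\caption{The steps in the two proofs of Theorem~\ref{thm:GL}.}
\label{table:compare}
\end{table}

\section{The SSLS update for the sparse group lasso}\label{section:SSLS}

For the sparse group lasso, the block objective is
\begin{equation}\label{eqn:Q1}
Q_1(\alpha)=\tfrac12\|b-A\alpha\|_2^2+\lambda_1\|\alpha\|_2
+\lambda_2\|\alpha\|_1,\qquad\lambda_1,\lambda_2>0 .
\end{equation}
The Signed Single Line Search (SSLS) algorithm of \citet{FD} guesses the signs
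of the minimizer, solves a scalar equation, and tests the result.

Write $\{x\}_{\lambda_2}=\sign(x)\max\{|x|-\lambda_2,0\}$, applied to vectors
entry by entry. Given a nonzero $\s\in\{-1,0,1\}^q$, let $J$ be its support and
let $A_J$ consist of the columns $A_j$ with $j\in J$. Write
$A_J^TA_J=U_J^TD_JU_J$, with $U_J$ orthogonal and
$D_J=\diag\{d^J_1,\dots,d^J_{|J|}\}$, and put
\[
v_{\s}=U_J(A_J^Tb-\lambda_2\s_J),\qquad
f_{\s}(r)=\sum_{j=1}^{|J|}\frac{(v_{\s})_j^2}{(d_j^Jr+\lambda_1)^2}.
\]
For $r>0$, let $\alpha_{\s}(r)\in\R^q$ equal
$U_J^T(D_J+r^{-1}\lambda_1I)^{-1}v_{\s}$ on $J$ and zero elsewhere. Call the
pair $(\s,r)$ \emph{feasible} if
\begin{equation}\label{eqn:feasible}
f_{\s}(r)=1,\qquad\sign(\alpha_{\s}(r))=\s,\qquad
|A_j^T(b-A\alpha_{\s}(r))|\leq\lambda_2\ \text{ for all }j\notin J .
\end{equation}

\begin{theorem}\label{thm:SGL}
Let $Q_1:\R^q\to\R$ be given by~\eqref{eqn:Q1}, and put
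$w=\{A^Tb\}_{\lambda_2}$.
\begin{itemize}
\item[i.] When $\|w\|_2\leq\lambda_1$, the set of minimizers of $Q_1$ is
$\{0\}$.
\item[ii.] When $\|w\|_2>\lambda_1$, exactly one pair $(\s,r)$ is feasible. For
this pair, $r$ is the only solution of $f_{\s}=1$ in $[0,\infty)$, and the set
of minimizers of $Q_1$ is $\{\alpha_{\s}(r)\}$.
\end{itemize}
\end{theorem}

This is Theorem~5 of \citet{FD} with three changes. First, $v_{\s}$ includes
the factor $U_J$, which appears in their pseudocode but not in their theorem.
Second, their test for $j\notin J$ is
$|\{A_j^T(b-A\alpha)\}_{\lambda_2}|\leq\lambda_1$, which amounts to the bound
$\lambda_1+\lambda_2$ where~\eqref{eqn:feasible} has $\lambda_2$. Third, we do
not claim that $f_{\s}=1$ has at most one solution when $\s$ is a wrong guess.

\section{Discussion}\label{section:Discussion}

We have simplified the proof of the block update; the SLS update itself is
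unchanged, and we have not revisited the convergence or accuracy results of
\citet{FD}. For SSLS, the change of test matters in practice, because the
original test can accept a vector that is not optimal.

\begin{example}[A wrong guess is accepted]
Let $A=I_2$, $b=(3,2)^T$ and $\lambda_1=\lambda_2=1$, so that
$\|w\|_2=\sqrt5>\lambda_1$. The guess $\s=(1,0)$ gives $f_{\s}(r)=4/(r+1)^2$,
hence $r=1$ and $\alpha=(1,0)^T$. The signs agree and $A_2^T(b-A\alpha)=2$, so
$\alpha$ passes the original test, although it fails~\eqref{eqn:feasible}. Here
$Q_1(\alpha)=6$, whereas $Q_1$ takes the value $\tfrac72+\sqrt5<6$ at
$(1-1/\sqrt5)(2,1)^T$.
\end{example}

The next example accounts for the third change. It also shows that the argument
by singular value decomposition does not carry over to the sparse problem,
since $A_J^Tb-\lambda_2\s_J$ need not lie in the row space of $A_J$.

\begin{example}[A constant scalar function]
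Let $A=(1\ \ 0)$, $b=3$ and $\lambda_1=\lambda_2=1$, so that
$\|w\|_2=2>\lambda_1$. For $\s=(0,1)$ we have $D_J=0$ and $v_{\s}^2=1$, so
$f_{\s}(r)=1$ for every $r$. None of these roots is feasible, because
$\alpha_{\s}(r)=(0,-r)^T$ has the wrong sign.
\end{example}

Our argument is unaffected by this example. It derives strict monotonicity from
a minimizer, and so proves it for the one sign vector where it is needed.

\section{Appendix}\label{section:Appendix}

Each theorem is repeated before its proof, with the notation of
Sections~\ref{section:SLS} and~\ref{section:SSLS}.

\medskip\noindent
{\bf Theorem~\ref{thm:GL}.}
{\it
\begin{itemize}
\item[i.] When $\|v\|_2\leq\lambda$, the set of minimizers of $Q$ is $\{0\}$.
\item[ii.] When $\|v\|_2>\lambda$, the equation $f(r)=1$ has exactly one
solution $r\geq0$. This solution is positive, and the set of minimizers of $Q$
is $\{\alpha(r)\}$.
\end{itemize}}

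\begin{proof}
A minimizer exists, since $Q$ is continuous and
$Q(\alpha)\geq\lambda\|\alpha\|_2$.

Suppose that $\alpha$ is a minimizer with $r=\|\alpha\|_2>0$. Then
$\nabla Q(\alpha)=A^TA\alpha-A^Tb+\lambda\alpha/r$ vanishes, and multiplying by
$U$ gives
\begin{equation}\label{eqn:key}
(U\alpha)_j=\frac{r\,v_j}{d_jr+\lambda},\qquad j=1,\dots,q .
\end{equation}
Thus $\alpha=\alpha(r)$, and summing squares gives $f(r)=1$. Also
$A\alpha\neq0$, as otherwise $Q(\alpha)=Q(0)+\lambda r>Q(0)$. Since
$\|A\alpha\|_2^2=\sum_jd_j(U\alpha)_j^2$, it follows from~\eqref{eqn:key} that
$d_jv_j\neq0$ for some $j$, so $f$ is strictly decreasing on $[0,\infty)$.
Hence $r$ is the only solution of $f=1$, the vector $\alpha(r)$ is the only
nonzero minimizer, and $\|v\|_2^2/\lambda^2=f(0)>f(r)=1$.

If $\|v\|_2\leq\lambda$, there is therefore no nonzero minimizer, which
proves~(i). If $\|v\|_2>\lambda$, then, as $\|A^Tb\|_2=\|v\|_2$,
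\[
Q(\varepsilon A^Tb)-Q(0)
=-\varepsilon\|v\|_2\bigl(\|v\|_2-\lambda\bigr)+O(\varepsilon^2)<0
\]
for small $\varepsilon>0$. So every minimizer is nonzero, and the previous
paragraph proves~(ii).
\end{proof}

\medskip\noindent
{\bf Theorem~\ref{thm:SGL}.}
{\it Put $w=\{A^Tb\}_{\lambda_2}$.
\begin{itemize}
\item[i.] When $\|w\|_2\leq\lambda_1$, the set of minimizers of $Q_1$ is
$\{0\}$.
\item[ii.] When $\|w\|_2>\lambda_1$, exactly one pair $(\s,r)$ is feasible. For
this pair, $r$ is the only solution of $f_{\s}=1$ in $[0,\infty)$, and the set
of minimizers of $Q_1$ is $\{\alpha_{\s}(r)\}$.
\end{itemize}}

\begin{proof}
As before, a minimizer exists, and every nonzero minimizer has $A\alpha\neq0$.
To exclude wrong sign vectors we also need the usual sufficient condition for
optimality, which we prove as an identity. Suppose that $a,u,t\in\R^q$ satisfy
\begin{equation}\label{eqn:certificate}
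\begin{gathered}
A^T(b-Aa)=\lambda_1u+\lambda_2t,\\
\|u\|_2\leq1,\qquad u^Ta=\|a\|_2,\qquad\|t\|_\infty\leq1,\qquad t^Ta=\|a\|_1 .
\end{gathered}
\end{equation}
Expanding the square shows that, for every $\alpha$,
\[
Q_1(\alpha)-Q_1(a)=\tfrac12\|A(\alpha-a)\|_2^2
+\lambda_1\bigl(\|\alpha\|_2-u^T\alpha\bigr)
+\lambda_2\bigl(\|\alpha\|_1-t^T\alpha\bigr).
\]
All three terms are nonnegative. So $a$ is a minimizer, and every minimizer
$\alpha$ satisfies
\begin{equation}\label{eqn:equality}
A\alpha=Aa\qquad\text{and}\qquad u^T\alpha=\|\alpha\|_2 .
\end{equation}

If $\|w\|_2\leq\lambda_1$, then~\eqref{eqn:certificate} holds with $a=0$,
$u=w/\lambda_1$ and $t=(A^Tb-w)/\lambda_2$. Every minimizer then has
$A\alpha=0$, and so is zero. This proves~(i).

Now let $\|w\|_2>\lambda_1$. Since $w^TA^Tb=\|w\|_2^2+\lambda_2\|w\|_1$,
\[
Q_1(\varepsilon w)-Q_1(0)
=-\varepsilon\|w\|_2\bigl(\|w\|_2-\lambda_1\bigr)+O(\varepsilon^2)<0
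\]
for small $\varepsilon>0$, so zero is not a minimizer. Take a minimizer
$\alpha$, and put $\s=\sign(\alpha)$ and $r=\|\alpha\|_2$. The partial
derivatives of $Q_1$ in the coordinates of $J$ exist at $\alpha$ and vanish, so
\begin{equation}\label{eqn:signed}
(A_J^TA_J+r^{-1}\lambda_1I)\alpha_J=A_J^Tb-\lambda_2\s_J .
\end{equation}
Equivalently, $(U_J\alpha_J)_j=r(v_{\s})_j/(d_j^Jr+\lambda_1)$ for all $j$.
Thus $\alpha=\alpha_{\s}(r)$ and $f_{\s}(r)=1$. Since $A_J\alpha_J\neq0$, some
$d^J_j(v_{\s})_j$ is nonzero, so $f_{\s}$ is strictly decreasing and $r$ is the
only solution of $f_{\s}=1$. For $j\notin J$ and the coordinate vector $e_j$,
we have $\|\alpha+\varepsilon e_j\|_2=\sqrt{r^2+\varepsilon^2}
=r+O(\varepsilon^2)$, and hence
\[
0\leq Q_1(\alpha+\varepsilon e_j)-Q_1(\alpha)
=-\varepsilon A_j^T(b-A\alpha)+\lambda_2|\varepsilon|+O(\varepsilon^2).
\]
Dividing by $|\varepsilon|$ and letting $\varepsilon\to0$ from each side gives
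$|A_j^T(b-A\alpha)|\leq\lambda_2$. So $(\s,r)$ is feasible.

Conversely, let $(\s,r)$ be any feasible pair, and put $a=\alpha_{\s}(r)$. Then
$a_J$ solves~\eqref{eqn:signed}, and $\|a\|_2^2=r^2f_{\s}(r)=r^2$.
By~\eqref{eqn:feasible}, condition~\eqref{eqn:certificate} holds with $u=a/r$,
$t_J=\s_J$, and $t_j=A_j^T(b-Aa)/\lambda_2$ for $j\notin J$. So $a$ is a
nonzero minimizer, and in particular $Aa\neq0$. For any minimizer $\alpha$, the
second equation in~\eqref{eqn:equality} gives $\alpha=ca$ for a scalar $c$, by
the equality case of the Cauchy--Schwarz inequality. The first then gives
$c=1$. Thus $a$ is the only minimizer, and it determines the pair
$(\s,r)=(\sign(a),\|a\|_2)$. This proves~(ii).
\end{proof}

\end{document}
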